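# The Evaluation Cost of Agentic AI Workflow Portfolios: A Sharp Threshold at Loss 0.1303

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow portfolio runs up to $K$ executions, chosen with repetition from $M$ stochastic workflows, and a selector of strength $\lambda$ picks the final answer. The portfolio itself must be chosen from trial executions. We determine how many trials are needed, in the worst case, to come within expected loss $\Delta$ of the optimal net value. We use the model of Abdolmaleki, Jasin and Wang (2026), with independent executions, known costs and a known Plackett–Luce selector. Trials may be adaptive, and computation is free. Suppose that $\kappa=\min\{K,\lambda\}$ is large and $M\ge(\kappa/\Delta^2)^5$. Then the answer jumps by a factor of order $\kappa$ at
$$\Delta^\star=\max_{0<x<1}x(1-x)^{1/x}\approx0.1303 .$$
For losses below $\Delta^\star$ by a fixed margin, $\Theta(\kappa^2\ln M/\Delta^2)$ trials per workflow are necessary and sufficient. For each fixed loss strictly between $\Delta^\star$ and $1/4$, the number is $\Theta(\kappa\ln M)$. The quadratic regime disappears if workflows are deterministic or may not be repeated.

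**Keywords:** workflow portfolios; repeated execution; sample complexity; adaptive evaluation; selector strength; pass@$K$

## 1. Introduction

A firm that deploys several AI workflows side by side pays for computation twice. It pays for each execution in production, and before that it pays to learn which executions are worth running. The second bill can be large. A workflow's value depends on which tasks it solves, how reliably it solves them, and what the rest of the portfolio already covers.

Abdolmaleki, Jasin and Wang (2026), henceforth AJW, formulate the portfolio problem and give a two-stage procedure for stochastic workflows. To reach estimation error $\Delta$, their first stage runs each evaluated workflow on the order of $K^2\ln(nM)/\Delta^2$ times on each of $n$ tasks. Their second stage compares portfolios on fresh panels that contain $K$ runs of every workflow. If tasks are subsampled when $n$ is large, this stage costs $O(K^2\ln M/\Delta^2)$ executions per workflow.

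An adaptive designer might hope to spend far less. It could drop weak workflows early and save repeated runs for a few promising ones. This paper asks: *how far can the evaluation budget be reduced, and what loss must the firm accept in return?*

**Related literature.** Work on test-time compute estimates allocations from pilot runs, and work on bandits gives sampling bounds for choosing one arm or a subset of arms. We know of no earlier lower bound on trial executions for portfolios with repetition. Section 2 gives details.

**Our contributions.** Let $\kappa=\min\{K,\lambda\}$. Our lower bounds assume that $\kappa$ is large, that $M\ge(\kappa/\Delta^2)^5$, and that trials are the only source of information about workflow accuracy.

The first contribution is a lower bound. Any procedure whose loss $\Delta$ is below $\Delta^\star$ by a fixed margin needs $\Omega(\kappa^2\ln M/\Delta^2)$ executions per workflow on average. When $\lambda\ge K$, AJW's second stage is therefore optimal up to a constant, even among adaptive procedures.

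The second is a matching upper bound for every selector strength. A selector with $\lambda<K$ reduces the factor $K^2$ to $\lambda^2$.

The third shows that $\Delta^\star$ is the exact boundary. For such pools, an adaptive procedure attains any fixed loss above $\Delta^\star$ with $O(\kappa\ln M)$ executions per workflow. This is optimal for fixed losses below $1/4$. The procedure saves executions but does not run in polynomial time.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 states the model and main theorem. Sections 4 and 5 give the two upper bounds, Section 6 constructs the hard pools, and Section 7 concludes. Proofs are in the appendix.

## 2. Related Literature

**Workflow portfolios and test-time compute.** AJW is the closest work, and we adopt its objective and execution law. Zhang et al. (2024) study the case of a perfect selector and no costs, which is the allocation of a pass@$K$ budget across sampling configurations. They observe that its continuous relaxation is a convex program, and Section 5 builds on this. Iyengar (2026) plans allocations under imperfect verifiers from a pilot, and bounds regret by model error plus a uniform sampling error. Kazdan et al. (2025) study the prediction of pass@$K$ from limited samples.

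**Pure exploration.** For $K=1$ our problem is best-arm selection, which takes $\Theta(M/\Delta^2)$ samples (Mannor and Tsitsiklis 2004, Even-Dar et al. 2006). Adaptivity removes the factor $\ln M$ there, but it does not in our setting. Simchowitz et al. (2016) hide a dependent subset of arms among independent ones, and we borrow the idea of hiding a complementarity. Their arms cannot be repeated on a task, and their planted advantage is exponentially small in the subset size. Ours is a constant.

**Coverage.** Feige (1998) and Barman et al. (2021) give tight computational thresholds for coverage and concave coverage. Our threshold is statistical, although our random partitions are inspired by their partition systems. The constant $\Delta^\star$ is an additive analogue of the correlation gap of Agrawal et al. (2012).

**Tools.** Lemma 1(i) is the geometric-extremes identity of Marshall and Olkin (1997). Section 5 uses exponential weights with a second-order bound (Freund and Schapire 1997, Cesa-Bianchi et al. 2007). It linearizes a concave reward by dual variables, as Agrawal and Devanur (2014) do. Lemma 3 is a soft-covering statement in the spirit of Wyner (1975).

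## 3. Model

### 3.1 Deployment setting

**Workflows.** There are $n$ tasks and $M\ge2$ workflows. An execution of workflow $g$ on task $i$ is correct with probability $a_{ig}$, independently of all other executions. In production it costs $c_g\ge0$, measured in accuracy units.

**Portfolios.** A portfolio is a vector $m\in\mathbb Z_+^M$ with $|m|=\sum_gm_g$ slots. It is feasible if $|m|\le K$. Its cost is $C(m)=\sum_gc_gm_g$, and $R_i(m)$ is its random number of correct outputs on task $i$.

**Selector.** For $\lambda\in[1,\infty]$, let
$$h_\lambda(p)=\frac{\lambda p}{1+(\lambda-1)p},\qquad h_\infty(p)=\mathbf 1\{p>0\}.$$
Accuracy and net value are
$$J_\lambda(m)=\frac1n\sum_{i=1}^n\mathbb E\,h_\lambda\!\left(\frac{R_i(m)}{|m|}\right),\qquad \Pi(m)=J_\lambda(m)-C(m).$$
Both are zero at $m=0$. Let $\mathrm{OPT}$ be the largest feasible net value.

### 3.2 Trial executions

A *procedure with budget $B$* knows everything except the matrix $a$. It adaptively picks at most $B$ pairs $(i,g)$, and for each pick it sees whether a fresh execution is correct. It then returns a feasible portfolio $\widehat m$. It may randomize and compute without limit. Its *loss* is $\mathrm{OPT}-\mathbb E\,\Pi(\widehat m)$.

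Given $M,K,\lambda$, let $B^*(\Delta)$ be the least budget such that, for every $n$ and every cost vector, some procedure has loss at most $\Delta$ on every matrix $a$. We do not assume AJW's pricing oracle. Any executions used to implement one would count toward the budget.

### 3.3 The execution threshold

**Theorem 1 (Execution threshold).** *Fix $\xi>0$. Suppose that $\kappa=\min\{K,\lambda\}$ is at least a constant $\kappa_0(\xi)$, that $\Delta>0$, and that $M\ge(\kappa/\Delta^2)^5$. With implied constants depending only on $\xi$:*

*(a) If $\Delta\le\Delta^\star-\xi$, then $B^*(\Delta)=\Theta(M\kappa^2\ln M/\Delta^2)$.*

*(b) If $\Delta^\star+\xi\le\Delta\le\frac14-\xi$, then $B^*(\Delta)=\Theta(M\kappa\ln M)$.*

*(c) If $\Delta\le1-\xi$, then $B^*(\Delta)=\Omega(M\kappa)$.*

**Corollary 1 (Three levels of loss).** *Let $\kappa\to\infty$ with $\kappa^6\le M\le\exp(\kappa^{o(1)})$. For fixed $\theta$, the minimax loss at budget $M\kappa^\theta$ tends to $1$ if $\theta<1$, to $\Delta^\star$ if $1<\theta<2$, and to $0$ if $\theta>2$.*

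For example, raising the budget from $\kappa^{1.01}$ to $\kappa^{1.99}$ executions per workflow leaves the limiting worst-case loss unchanged.

## 4. Selector Strength and Uniform Evaluation

This section shows why $\kappa$ replaces $K$. We first relate the Plackett–Luce selector to a perfect one.

**Lemma 1 (Selector identities).**

*(i) If $\lambda<\infty$ and $N$ is geometric on $\{1,2,\dots\}$ with mean $\lambda$, then $h_\lambda(p)=1-\mathbb E(1-p)^N$.*

*(ii) For $\lambda>1$ and run size $k$, let $V=U^{(\lambda-1)/k}$ with $U$ uniform on $[0,1]$, and let $\rho=\lambda/(\lambda-1)$. Then $h_\lambda(r/k)=\rho\,\mathbb E[1-V^r]$ and $\mathbb EV\le k/\lambda$. For $\lambda=\infty$, take $V=0$, $\rho=1$ and $0^0=1$.*

*(iii) For $1\le r\le k$, we have $1-h_\lambda(r/k)\le k/(\lambda r)$ and $h_\lambda(r/k)-h_\lambda(r/(k+1))\le1/\lambda$.*

*(iv) Restricting portfolios to at most $K'$ slots lowers $\mathrm{OPT}$ by at most $\lambda/(4K')$.*

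By part (i), the selector performs like a perfect verifier that inspects about $\lambda$ random slots. It therefore suffices to evaluate subportfolios of about that size.

**Theorem 2 (Uniform evaluation).** *For all $M,K,\lambda$ and $\Delta\in(0,1]$, a nonadaptive procedure has loss at most $\Delta$ with budget $O(M\kappa^2\ln M/\Delta^2)$. If all $a_{ig}\in\{0,1\}$, or if portfolios are restricted to $m_g\le1$, then budget $O(M\kappa\ln M/\Delta^2)$ suffices.*

The quadratic regime thus requires both stochastic execution and repetition.

## 5. Adaptive Evaluation Above the Threshold

The two factors of $\kappa$ in Theorem 2 have different sources. Choosing many distinct workflows requires many tasks, while assessing a heavily repeated workflow requires many runs per task. We give these two parts of a portfolio to separate learners.

### 5.1 The price of separating the two parts

Suppose that on some task the rarely repeated part fails with probability $w$, and the heavily repeated part has $z$ expected successes. A perfect selector then succeeds with probability close to $1-we^{-z}$. This function is not jointly concave, so we bound it by the planes
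$$\ell_s(w,z)=1-(1+s)e^{-s}w+e^{-s}z,\qquad s\in[0,\infty],\qquad\ell_\infty\equiv1 .$$

**Lemma 2 (Envelope gap).** *For $w\in[0,1]$ and $z\ge0$, the minimum of $\ell_s(w,z)$ is attained at $s=z/w$, read as $\infty$ when $w=0$, and*
$$1-we^{-z}\le\min_s\ell_s(w,z)\le1-we^{-z}+\Delta^\star .$$
*The maximizer $x^\star$ in the definition of $\Delta^\star$ lies in $(0.60,0.61)$.*

### 5.2 The procedure

Fix $\varepsilon\in(0,1/20]$ and suppose $\lambda>1/\varepsilon$. Discard workflows with $c_g>1$, since any portfolio containing one has negative value. Set
$$K'=\min\{K,\lceil\lambda/\varepsilon\rceil\},\quad L=\lceil1/\varepsilon\rceil,\quad D=\lceil1/\varepsilon^2\rceil,\quad T=\lceil K'\ln M/\varepsilon^2\rceil .$$

Consider integers $k_1,k_2\ge0$ with $1\le k_1+k_2\le K'$. A *block* is a portfolio with exactly $k_1$ slots, multiplicities at most $L$, and cost at most one. A *case* $\omega=(i,V)$ is a uniformly random task together with an independent $V$ from Lemma 1(ii) for run size $k_1+k_2$. To run $g$ on $\omega$, execute it on $i$ and turn a success into a failure with probability $V$. The success probability is then $a_{\omega g}=(1-V)a_{ig}$.

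**Algorithm 1 (for one pair $k_1,k_2$).** Start with uniform distributions $\nu_1$ on blocks and $q_1$ on workflows. In each round $t=1,\dots,T$:

1. Draw a fresh case $\omega_t$.
2. Run $D$ independent blocks from $\nu_t$ on $\omega_t$, and let $\widehat w$ be the fraction with no success. Run $Dk_2$ independent workflows from $q_t$ on $\omega_t$, and let $\widehat z$ be the number of successes divided by $D$. Set $s_t=\widehat z/\widehat w$, or $\infty$ if $\widehat w=0$.
3. Run every workflow $L$ more times on $\omega_t$. Let $Z_g$ indicate that the first run of $g$ succeeds. For a block $b$, let $Y_b$ indicate that the first $b_g$ runs of every $g$ all fail.
4. Set $u_t(b)=-(1+s_t)e^{-s_t}Y_b-C(b)$ and $u'_t(g)=e^{-s_t}Z_g-c_g$. Update $\nu_{t+1}\propto\nu_te^{\varepsilon u_t}$ and $q_{t+1}\propto q_te^{\varepsilon u'_t}$.

Finally, choose $t$ uniformly. Output a block drawn from $\nu_t$ together with $k_2$ independent draws from $q_t$.

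The full procedure runs Algorithm 1 for every pair that admits a block. All pairs share the sampled tasks and the raw executions of Step 3. It then tests the outputs on fresh tasks and returns the best of them, or the empty portfolio if that looks better.

**Theorem 3 (Linear evaluation budget).** *For all $M,K,\lambda$ and $\varepsilon\in(0,1/20]$,*
$$B^*(\Delta^\star+15\varepsilon)=O\!\left(\varepsilon^{-4}M\kappa\ln M+\varepsilon^{-8}\kappa^4\ln M\right).$$

The procedure keeps a weight for every block. Some computational obstacle is unavoidable: with a perfect selector, guaranteeing a fixed loss below $1/e$ is NP-hard even when $a$ is known (Feige 1998).

## 6. A Hidden Complement

The hard pools contain deterministic *specialists*, which form exponentially many teams, and many *generalists*. One generalist is strongest exactly where one team fails. We show that recognizing it requires learning its behavior on about $\kappa\ln M$ tasks. If it succeeds with probability about $1/\kappa$, each such task costs about $\kappa$ runs.

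### 6.1 Construction

Fix $\eta\in(0,10^{-7}]$, $\delta\in(0,1]$, and probabilities $\alpha_1<\alpha_0$. Choose integers $d,k$ with $x=d/k\in[\frac12,\frac23]$, and put $w=1-x$. Throughout this section, $k$ exceeds a constant depending only on $\eta$, and $M\ge(k/\delta^2)^5$. Set
$$n=d\left\lceil\frac{200\ln M}{\eta^2\delta^2}\right\rceil,\qquad P=\lceil M^{1/4}\rceil,\qquad Q=\lceil M^{1/2}\rceil .$$
All random choices below are independent.

**Specialists.** Draw uniformly random labelings $\sigma^1,\dots,\sigma^P:[n]\to[d]$, and call their level sets *cells*. Draw vectors $v^1,\dots,v^Q\in\{0,1\}^n$ with Bernoulli$(x)$ entries. Specialist $(p,j,q)$ solves task $i$ exactly when $\sigma^p(i)=j$ and $v^q_i=1$. We call $j$ its *index*. There are $PdQ\le M/2$ specialists.

**Teams.** A team $S=(p,q_1,\dots,q_d)$ consists of the specialists $(p,j,q_j)$ for $j\in[d]$. Let $y^S\in\{0,1\}^n$ mark the tasks it solves.

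**Generalists.** Each remaining workflow $g$ has a *pattern* $y^g\in\{0,1\}^n$ with Bernoulli$(x)$ entries. It succeeds on task $i$ with probability $\alpha_{y^g_i}$.

This is the *null instance*. To obtain the *planted instance*, choose a generalist $g^*$ and a team $S$ uniformly, and replace the pattern of $g^*$ by $y^S$.

Call the null instance *typical* if:

- every cell has at most $2n/d$ tasks;
- every team solves a fraction of the tasks within $\eta\delta$ of $x$;
- for every $m$ with $|m|\le80k$, the accuracy $J_\lambda(m)$ is within $\eta\delta$ of its mean over the null instance.

### 6.2 Why adaptive testing misses the complement

In the null instance, what is known about a generalist is summarized by posterior probabilities $\pi_i=\Pr(y_i=1\mid\text{trials})$. Each is determined by a count of successes and a count of failures. After at most $M^2$ trials, each therefore lies in a fixed set $\mathcal P$ with $|\mathcal P|\le M^5$. Define
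$$f_i(1)=\frac{\pi_i}{x},\qquad f_i(0)=\frac{1-\pi_i}{w},\qquad\chi_i=\frac{(\pi_i-x)^2}{xw},\qquad H(\pi)=\sum_i\chi_i .$$

**Lemma 3 (Teams look random).** *With probability at least $1-\eta$ over the specialists, every $\pi\in\mathcal P^n$ with $H(\pi)\le d\ln M/5000$ satisfies*
$$\mathbb E_S\prod_if_i(y^S_i)\ge1-3\eta .$$

The left side is a likelihood ratio. The bound holds for all such $\pi$ at once, so it survives adaptive choice of tasks. We measure the information in one trial by
$$I=\min\left\{1,\frac{(\alpha_0-\alpha_1)^2}{\alpha_0(1-\alpha_0)}\right\},$$
with $I=1$ when $\alpha_0=1$.

**Proposition 1 (The complement stays hidden).** *Run on the planted instance any procedure that returns at most $80k$ slots and has budget*
$$B\le\min\{M^2,\ 10^{-5}\eta Mk\ln M/I\}.$$
*With probability at least $1-7\eta$, the null instance is typical and the output omits $g^*$. This holds even if the specialists are disclosed for free.*

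### 6.3 The value of the complement

The *gap* of a planted instance is $\mathrm{OPT}$ minus the best value of a feasible portfolio that omits $g^*$. Our main choice of parameters, which we call *weak generalists*, is
$$d=\lfloor x^\star k\rfloor,\quad\beta=\frac{\ln(1/w)}d,\quad\alpha=1-e^{-\beta},\quad\alpha_1=(1-\delta)\alpha,\quad\alpha_0=\Big(1+\frac{\delta x}w\Big)\alpha .$$
Here $1\le\beta k\le2$, so $\frac1{2k}\le\alpha\le\frac2k$. Also $x\alpha_1+w\alpha_0=\alpha$, $\alpha\le\alpha_0\le3\alpha\le\frac12$, and $\alpha_0-\alpha_1\le3\alpha\delta$. Hence $I\le36\delta^2/k$.

**Lemma 4 (Three gaps).** *Suppose $k\le\eta\kappa$. In each case below there are nonrandom costs, all at least $1/(80k)$, for which the stated bound holds whenever the null instance is typical.*

*(a) For weak generalists with $\delta=1$, the gap is at least $\Delta^\star-4\eta$.*

*(b) For weak generalists with any $\delta$, after appending $9n$ tasks with fixed known outcomes, the gap is at least $2\cdot10^{-6}\delta$.*

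*(c) For $k=2d$, $\delta=1$, $\alpha_1=0$ and $\alpha_0=1$, the gap is at least $\frac14-2\eta$.*

*The bound in (a) also holds when $\lambda=\infty$, $k=K$ and all costs are zero.*

Part (a) locates the threshold. Part (b) supplies the factor $1/\Delta^2$, and part (c) supplies the factor $\ln M$ above the threshold. By the last sentence, the jump at $\Delta^\star$ already occurs in plain pass@$K$ allocation.

## 7. Conclusion

For large $\kappa$ and polynomially larger pools, the evaluation cost of a portfolio changes abruptly at $\Delta^\star$. Below it, adaptivity improves on uniform panels by at most a constant factor. Above it, learning the two parts of the portfolio separately saves a factor of order $\kappa$.

These are worst-case asymptotic results with large constants, and they do not address the run sizes of at most six in AJW's experiments. We have not determined the rate for small pools, the behavior at $\Delta^\star$ itself, or whether the factor $\ln M$ is needed for losses of $1/4$ or more.

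## Appendix. Proofs

We use Hoeffding's inequality, the Chernoff bound, and three other standard facts.

- **(F1)** Among $N$ averages, each of $T$ independent $[0,1]$ variables, the expected largest absolute deviation from the mean is at most $\sqrt{\ln(2N)/(2T)}$.
- **(F2)** If $X_1,\dots,X_Q\ge0$ are i.i.d. with mean one, their average is below $1-t$ with probability at most $\exp(-Qt^2/(2\mathbb EX_1^2))$. This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.
- **(F3)** Let $p_1$ be uniform on $N$ actions, and let $p_{t+1}\propto p_te^{\varepsilon u_t}$ with $\varepsilon u_t\le1$. Then every distribution $p$ satisfies $\sum_t\langle p,u_t\rangle\le\sum_t\langle p_t,u_t+\varepsilon u_t^2\rangle+\varepsilon^{-1}\ln N$. This follows by applying $e^y\le1+y+y^2$, valid for $y\le1$, to the total weight.

### A.1 Proof of Lemma 1

Put $\mu=\lambda-1$. Part (i) follows from $\mathbb Ez^N=z/(\lambda-\mu z)$. Part (ii) follows from $\mathbb EV^r=k/(k+\mu r)$. The two quantities in (iii) equal
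$$\frac{k-r}{k+\mu r}\qquad\text{and}\qquad\frac{\lambda r}{(k+\mu r)(k+1+\mu r)},$$
and $k+\mu r\ge\lambda r$.

For (iv), assume $\lambda<\infty$. From a portfolio with more than $K'$ slots, keep a uniformly random set of $K'$ slots. The cost does not rise. Condition on all outcomes on a task, with correct fraction $p$. The retained fraction $\widehat p$ has mean $p$ and variance at most $p/K'$. Moreover,
$$h_\lambda(\widehat p)=h_\lambda(p)+h'_\lambda(p)(\widehat p-p)-\frac{\lambda\mu(\widehat p-p)^2}{(1+\mu p)^2(1+\mu\widehat p)} .$$
The expected decrease is thus at most $\lambda\mu p/(K'(1+\mu p)^2)\le\lambda/(4K')$. ∎

### A.2 Proof of Theorem 2

Fix a size $s$ and an accuracy $\epsilon\le1$. Sample $\lceil2s\ln M/\epsilon^2\rceil$ tasks with replacement, and run each workflow $s$ times on each sampled task. Scoring a portfolio $m$ on the first $m_g$ runs of each $g$ gives unbiased estimates of $J_\lambda(m)$ and $J_\infty(m)$ whenever $|m|\le s$. There are at most $(M+1)^s$ such portfolios. By (F1), each of the two estimators has expected uniform error at most $\epsilon$. The cost is at most $4Ms^2\ln M/\epsilon^2$.

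If $K\le\lambda$, take $s=K$ and $\epsilon=\Delta/2$, and maximize the estimated net value.

If $\lambda<K$, draw $N$ slots of $m$ with replacement, and let $m'$ consist of the distinct slots drawn. Then $|m'|\le N$, and Lemma 1(i) gives $J_\lambda(m)=\mathbb EJ_\infty(m')$.

For $t\ge0$, let $s_t=2^t\lceil\lambda\rceil$ and $\epsilon_t=4^t\Delta/12$. Let $\widehat J_t$ be the estimator of $J_\infty$ for $(s_t,\epsilon_t)$, or zero if $\epsilon_t>1$. Let $t(N)$ be the least $t$ with $N\le s_t$. For $t\ge1$ we have $\Pr(t(N)=t)\le\exp(-2^{t-1})$. Estimate $J_\lambda(m)$ by averaging $\widehat J_{t(N)}(m')$ over $(N,m')$. The expected uniform error is at most
$$\frac\Delta{12}\Big(1+\sum_{t\ge1}4^t\exp(-2^{t-1})\Big)\le\frac\Delta2 ,$$
so the empirical maximizer has loss at most $\Delta$. The budget is at most $\sum_t4Ms_t^2\ln M/\epsilon_t^2=O(M\lambda^2\ln M/\Delta^2)$.

In the two special cases, one run per workflow and sampled task suffices. This removes a factor $s$ from each cost. ∎

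### A.3 Proof of Lemma 2

We have $\partial_s\ell_s=e^{-s}(sw-z)$, which gives the minimizer. The minimum is $1-we^{-z/w}$ if $w>0$, and $1$ if $w=0$. For $w\in\{0,1\}$ it equals $1-we^{-z}$. Otherwise it exceeds this by $w(e^{-z}-e^{-z/w})\ge0$. The excess is largest at $z=w\ln(1/w)/(1-w)$, where it equals $(1-w)w^{1/(1-w)}\le\Delta^\star$.

The derivative of $x(1-x)^{1/x}$ has the sign of $G(x)=-\ln(1-x)-x^2/(1-x)$. Since $G(0)=0$ and $G'(x)=(1-3x+x^2)/(1-x)^2$, the function $G$ first rises and then falls. Finally, $G(0.60)>0>G(0.61)$. ∎

### A.4 Proof of Theorem 3

If $\lambda\le1/\varepsilon$, then $\kappa^2\le\kappa/\varepsilon$ and Theorem 2 suffices. Assume $\lambda>1/\varepsilon$.

*The comparator.* Let $m^*$ be optimal among portfolios with at most $K'$ slots. By Lemma 1(iv), $\Pi(m^*)\ge\mathrm{OPT}-\varepsilon$. The empty portfolio is always a candidate, so assume $m^*\ne0$. Since $\Pi(m^*)\ge0$, we have $C(m^*)\le1$.

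Write $m^*=b^*+m^H$, where $b^*$ contains the workflows of multiplicity at most $L$. We analyze the pair $k_1=|b^*|$, $k_2=|m^H|$. Let $q^*=m^H/k_2$, chosen arbitrarily if $k_2=0$. Define
$$W_\omega(m)=\prod_g(1-a_{\omega g})^{m_g},\qquad z_\omega(q)=k_2\sum_gq_ga_{\omega g},$$
and $\Pi'(m)=1-\mathbb E_\omega W_\omega(m)-C(m)$. Since $W_\omega(m)=\mathbb E[V^{R_i(m)}\mid\omega]$, Lemma 1(ii) gives $\Pi-\varepsilon\le\Pi'\le\Pi$ on portfolios of size $k_1+k_2$.

Put $z=z_\omega(q^*)$. Every nonzero multiplicity in $m^H$ exceeds $L$, so Bernoulli's inequality gives
$$W_\omega(m^H)^{1/L}\ge\prod_g(1-m^H_ga_{\omega g}/L)_+\ge(1-z/L)_+ .$$
For $z\le L$ we have $e^z(1-z/L)^L\ge(1-z^2/L^2)^L\ge1-z^2/L$. For $z>L$ the last expression is negative. In both cases $W_\omega(m^H)\ge e^{-z}-z^2e^{-z}/L\ge e^{-z}-\varepsilon$. By Lemma 2, for every $s$,
$$\ell_s\big(W_\omega(b^*),z_\omega(q^*)\big)\ge1-W_\omega(m^*)-\varepsilon. \tag{1}$$

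*The estimate in Step 2.* Condition on the past and on $\omega_t$. Let $w_t=\mathbb E_{b\sim\nu_t}W_{\omega_t}(b)$ and $z_t=z_{\omega_t}(q_t)$. The estimates $\widehat w$ and $\widehat z$ are unbiased for these. Also $s_t\ge\widehat z$, and $D\widehat z$ is binomial with mean $Dz_t$. Therefore
$$\mathbb Ee^{-2s_t}\le\exp\big(-Dz_t(1-e^{-2/D})\big)\le e^{-z_t}. \tag{2}$$
Because $s_t$ minimizes $\ell_s(\widehat w,\widehat z)$ and each $\ell_s$ is affine, $\mathbb E\ell_{s_t}(\widehat w,\widehat z)\le\min_s\ell_s(w_t,z_t)$. By Cauchy–Schwarz and (2), replacing $(\widehat w,\widehat z)$ by $(w_t,z_t)$ changes the left side by at most
$$\mathbb E|\widehat w-w_t|+\mathbb E\big[e^{-s_t}|\widehat z-z_t|\big]\le D^{-1/2}+(z_te^{-z_t}/D)^{1/2}\le2\varepsilon .$$
Lemma 2 now gives
$$\mathbb E\,\ell_{s_t}(w_t,z_t)\le1-w_te^{-z_t}+\Delta^\star+2\varepsilon. \tag{3}$$

*The two learners.* Let $C_t=\mathbb E_{b\sim\nu_t}C(b)+k_2\langle q_t,c\rangle$. Let $\bar A$ and $\bar C$ be the averages over $t$ of $\mathbb E[1-w_te^{-z_t}]$ and $\mathbb EC_t$.

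Given everything before Step 3, $Y_b$ has mean $W_{\omega_t}(b)$ and $Z_g$ has mean $a_{\omega_tg}$. We have $u_t^2\le4$ and $u'_t(g)^2\le e^{-2s_t}Z_g+c_g$. So (2) gives $k_2\,\mathbb E\langle q_t,(u'_t)^2\rangle\le1+\mathbb EC_t$.

Apply (F3) to the at most $M^{k_1}$ blocks with comparator $b^*$. Add $k_2$ times (F3) for the workflows with comparator $q^*$. Divide by $T$, add one to both sides, and take expectations. Using (1) on the left and (3) on the right,
$$\Pi'(m^*)-\varepsilon\le\bar A+\Delta^\star+2\varepsilon-\bar C+\varepsilon(5+\bar C)+\frac{(k_1+k_2)\ln M}{\varepsilon T}.$$
The last term is at most $\varepsilon$. Hence $\bar A-(1-\varepsilon)\bar C\ge\Pi(m^*)-\Delta^\star-10\varepsilon$. Since $\bar A\le1$ and $\Pi(m^*)\ge0$, this forces $\bar C\le2$. Thus $\bar A-\bar C\ge\mathrm{OPT}-\Delta^\star-13\varepsilon$.

*The output.* On a case $\omega$, the $k_2$ draws from $q_t$ all fail with probability at most $e^{-z_\omega(q_t)}$. Since $\omega_t$ is independent of $(\nu_t,q_t)$, the output of Algorithm 1 satisfies $\mathbb E\Pi\ge\mathbb E\Pi'\ge\bar A-\bar C$.

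There are at most $(K'+1)^2$ candidates. By (F1), testing each on $O(\varepsilon^{-2}\ln(K'+1))$ fresh random tasks and returning the best loses at most $2\varepsilon$ more.

Step 3 uses at most $TML$ executions in total. Step 2 and the final test use $O(TDK'^3)$. Since $K'\le2\kappa/\varepsilon$, the budget is as claimed. ∎

### A.5 Proof of Lemma 3

For a Bernoulli$(x)$ bit $Y$, we have $\mathbb Ef_i(Y)=1$ and $\mathbb Ef_i(Y)^2=1+\chi_i$, with $\chi_i\le2$. For a set $A$ of tasks, let $\Gamma(A)=\prod_{i\in A}(1+\chi_i)$. Call $A$ *exposed by $\pi$* if $\Gamma(A)>M^{1/20}$.

*Most labelings have no exposed cell.* Fix $\pi$ as in the lemma. By convexity, $(1+\chi)^5-1\le121\chi$ on $[0,2]$. So a cell $A$ of a random labeling satisfies
$$\mathbb E\,\Gamma(A)^5\le\prod_i(1+121\chi_i/d)\le e^{121H(\pi)/d}\le M^{1/40}.$$
By Markov's inequality and $d\le M^{1/5}$, the labeling has an exposed cell with probability at most $dM^{1/40-1/4}\le M^{-1/40}\le\eta$.

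By Hoeffding's inequality, more than $2\eta P$ labelings have an exposed cell with probability at most $\exp(-2\eta^2M^{1/4})$. There are at most $M^{5n}$ vectors $\pi$, and $5n\ln M=O(\eta^{-2}M^{1/5}\ln^2M)$. So, except with probability $\eta/3$, every $\pi$ in the lemma exposes a cell in at most $2\eta P$ labelings.

*Unexposed cells look random.* By the Chernoff bound, some cell exceeds $2n/d$ tasks with probability at most $Me^{-n/(3d)}\le M^{-60}\le\eta/3$. Condition on labelings with no such cell.

Fix a cell $A$ and a vector in $\mathcal P^A$ that does not expose it. The variables $X_q(A)=\prod_{i\in A}f_i(v_i^q)$ are i.i.d. with mean one and second moment at most $M^{1/20}$. By (F2) and $d\le\delta M^{1/5}$,
$$\Pr\Big(\frac1Q\sum_qX_q(A)<1-\frac\eta d\Big)\le\exp\Big(-\frac{\eta^2M^{9/20}}{2d^2}\Big)\le\exp\Big(-\frac{\eta^2M^{1/20}}{2\delta^2}\Big).$$
There are at most $M^{1+10n/d}=\exp(O(\eta^{-2}\delta^{-2}\ln^2M))$ choices of the cell and the vector. So none of these events occurs, except with probability $\eta/3$.

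*Conclusion.* A random team chooses $q_1,\dots,q_d$ independently. Let $A_{pj}$ be cell $j$ of labeling $p$. Dropping the labelings with an exposed cell gives
$$\mathbb E_S\prod_if_i(y^S_i)=\frac1P\sum_p\prod_{j=1}^d\Big(\frac1Q\sum_qX_q(A_{pj})\Big)\ge(1-2\eta)\Big(1-\frac\eta d\Big)^d\ge1-3\eta .\qquad∎$$

### A.6 Proof of Proposition 1

*Typicality.* The tasks of the null instance are i.i.d. There are at most $M^{160k}$ portfolios with at most $80k$ slots, and no more teams than that. By Hoeffding's inequality and the cell bound in A.5, the null instance is atypical with probability at most $4M^{160k}e^{-2n\eta^2\delta^2}+M^{-60}\le\eta$.

Now fix specialists that satisfy the conclusion of Lemma 3, and fix the procedure's internal randomness. It remains to show that the output omits $g^*$ with probability at least $1-5\eta$.

*Information under the null law.* The likelihood of a transcript factors over pairs $(i,g)$, so the pattern bits stay independent given the transcript. A trial on $(i,g)$ changes only the posterior $\pi$ of that bit, and $\pi$ is a martingale.

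The conditional variance of the change is at most $1/4$, and it is zero if $\pi=1$. If $\pi<1$ and $\alpha_0<1$, let $p=\pi\alpha_1+(1-\pi)\alpha_0$. Then $p\ge(1-\pi)\alpha_0$ and $1-p\ge1-\alpha_0$, so the variance is
$$\frac{\pi^2(1-\pi)^2(\alpha_0-\alpha_1)^2}{p(1-p)}\le\frac{(\alpha_0-\alpha_1)^2}{4\alpha_0(1-\alpha_0)} .$$
In every case it is at most $I/4$. Since $xw\ge2/9$, the final posteriors $\pi^g$ satisfy $\mathbb E\sum_gH(\pi^g)\le2IB$.

Let $E_g$ be the set of transcripts for which $H(\pi^g)\le d\ln M/5000$ and the output omits $g$. There are at least $M/2$ generalists, and $d\ge k/2$. By Markov's inequality, the null probability of $E_g$, averaged over generalists, is at least
$$1-\frac{4\cdot10^4\,IB}{Mk\ln M}-\frac{160k}M\ge1-2\eta .$$

*Change of measure.* Fix a transcript of positive null probability. Let $\mathcal L_i(y)$ be the likelihood of the outcomes seen on $(i,g)$ when the pattern bit is $y$. Planting at $g$ replaces the factor $\prod_i(x\mathcal L_i(1)+w\mathcal L_i(0))$ of the transcript's probability by $\mathbb E_S\prod_i\mathcal L_i(y_i^S)$. The other factors do not change.

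By Bayes' rule, the ratio of these two factors is $\mathbb E_S\prod_if_i(y_i^S)$ evaluated at $\pi^g$. On $E_g$ it is at least $1-3\eta$. So $E_{g^*}$ has planted probability at least $(1-3\eta)(1-2\eta)\ge1-5\eta$. ∎

### A.7 Proof of Lemma 4

With costs at least $1/(80k)$, any portfolio with more than $80k$ slots has negative value. Typicality therefore applies to the best portfolio that omits $g^*$, whose value is unchanged by planting.

Fix a portfolio with $t$ specialist slots and $u$ generalist slots, and fix a task of the null instance. Let $X$ count the specialist slots whose cell contains the task, so $\mathbb EX=t/d$. These slots consult at most $X$ distinct bits $v_i^q$. Given the labelings, they all fail with probability at least $w^X$. Apply Jensen's inequality to $X$ and to each generalist's pattern bit, and use $J_\lambda\le J_\infty$. This gives
$$\mathbb E_{\rm null}J_\lambda(m)\le1-w^{t/d}(1-x\alpha_1-w\alpha_0)^u. \tag{4}$$

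**Part (a).** Give every workflow the cost $\bar c=\beta e^{-\beta k}\ge1/(8k)$. The concave function $\phi(j)=1-e^{-\beta j}-\bar cj$ is largest at $j=k$. The right side of (4) equals $1-e^{-\beta(t+u)}$. So portfolios that omit $g^*$ are worth at most $\phi(k)+\eta$.

Now use the planted team and $k-d=wk$ copies of $g^*$. By Bernoulli's inequality, $1-\alpha_0=1-\alpha/w\le e^{-\beta/w}$. So the average probability of having no correct output is at most $we^{-\beta k}+\eta$. By Lemma 1(iii), the selector loses at most $k/\lambda\le\eta$. Hence
$$\mathrm{OPT}\ge\phi(k)+xe^{-\beta k}-2\eta .$$
For large $k$, we have $xe^{-\beta k}=x(1-x)^{1/x}\ge\Delta^\star-\eta$, which proves (a).

If $k=K$ and $\lambda=\infty$, the same argument works with $\bar c=0$, because $\phi$ is then increasing on the feasible range.

**Part (b).** Append $d$ groups of $9n/d$ tasks each. Group $j$ is always solved by the specialists of index $j$, and never by other workflows. Each group has weight $0.9/d$, and the original tasks have total weight $0.1$. Specialists cost $1/(2d)$ and generalists cost $\bar c/10$.

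Put $\zeta=10^{-5}$, so that $81k\le\zeta\kappa$. Every portfolio with at most $81k$ slots is feasible. By Lemma 1(iii), it recovers an available correct output with probability at least $1-\zeta$.

*Step 1: The best portfolio $m$ that omits $g^*$ has exactly one specialist slot of each index.* Adding a correct output or removing a wrong one never lowers recovery. Adding a wrong output lowers it by at most $1/\lambda\le\zeta/d$.

If index $j$ is missing, adding a specialist of that index changes the value by at least $(0.9(1-\zeta)-\zeta-0.5)/d>0$. If index $j$ occupies two or more slots, remove one. That slot solves at most $2n/d$ original tasks, and group $j$ keeps a correct output. The value changes by at least $(0.5-0.2-0.9\zeta)/d>0$. Both cases contradict optimality.

*Step 2: An upper bound on $\Pi(m)$.* Let $m$ have $u$ generalist slots. Take $V$ from Lemma 1(ii) for run size $d+u$, and put $\bar V=1-V$.

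Under the null law, any $d$ fixed specialists produce a count $R'$ with mean $x$ on an original task. Hence $\mathbb E[V^{R'}\mid V]\ge1-x\bar V$. By Jensen's inequality, the generalists contribute an independent factor of at least $(1-\alpha\bar V)^u$. Typicality gives $\Pi(m)\le\Phi(u)+0.1\eta\delta$, where
$$\Phi(u)=0.9\,h_\lambda\Big(\frac1{d+u}\Big)+0.1\rho\,\mathbb E\big[1-(1-x\bar V)(1-\alpha\bar V)^u\big]-0.5-0.1\bar cu .$$

The middle term is $0.1$ times the mean recovery of a Bernoulli$(x)$ count plus an independent Binomial$(u,\alpha)$ count. So $\Phi(u)$ is within $\zeta$ of $0.4+0.1\bar cd+0.1\phi(d+u)$.

Let $u^*$ maximize $\Phi$ over $\{0,\dots,80k\}$, and put $y=\beta(d+u^*-k)$. Comparing with $u=k-d$ gives
$$e^{-2}(e^{-y}-1+y)\le\phi(k)-\phi(d+u^*)\le20\zeta .$$
This forces $|y|<1/12$, so $k/4\le u^*\le k$.

*Step 3: The planted portfolio.* Use the planted team and $u=u^*$ copies of $g^*$. Treating the team's coverage as exactly $x$ changes the value by at most $0.1\eta\delta$. The value then has the form of $\Phi(u)$, with $(1-x\bar V)(1-\alpha\bar V)^u$ replaced by
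$$xV(1-\alpha_1\bar V)^u+w(1-\alpha_0\bar V)^u .$$
Since $1-x\bar V=xV+w$, the mean value theorem shows that this replacement lowers the expression by
$$w\big[(1-\alpha\bar V)^u-(1-\alpha_0\bar V)^u\big]-xV\big[(1-\alpha_1\bar V)^u-(1-\alpha\bar V)^u\big]\ge xu\alpha\delta\big[\bar V(1-3\alpha)^k-V\big].$$
Here $xu\alpha\ge1/16$, $\mathbb EV\le\zeta$, and $(1-3\alpha)^k\ge e^{-7}$ for large $k$. So the expectation is at least $e^{-7}\delta/32$. As $\rho\ge1$, the gap is at least $0.1(e^{-7}/32-2\eta)\delta\ge2\cdot10^{-6}\delta$.

**Part (c).** Let generalists cost $(\ln2)/4$ and specialists cost $(\ln2)/(4d)$. Put $s=t/d+u$. By (4), a portfolio that omits $g^*$ is worth at most
$$\max_{s\ge0}\Big(1-2^{-s}-\frac{s\ln2}4\Big)+\eta=\frac34-\frac{\ln2}2+\eta .$$
The planted team and one copy of $g^*$ solve every task at cost $(\ln2)/2$. The selector loses at most $k/\lambda\le\eta$. ∎

### A.8 Proofs of Theorem 1 and Corollary 1

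The upper bound in (a) is Theorem 2. The upper bound in (b) follows from Theorem 3 with $\varepsilon=\xi/15$, since $\kappa^4\le M\kappa$.

For the lower bounds, set $\eta=\min\{\xi/20,10^{-7}\}$ and $k=2\lfloor\eta\kappa/2\rfloor$. Under the costs of Lemma 4, replacing an output with more than $80k$ slots by the empty portfolio only helps. Trials on appended tasks carry no information. So Proposition 1 applies. The realized loss is never negative, so within that proposition's budget, the average loss is at least $1-7\eta$ times the bound in Lemma 4. Some instance attains this average.

- If $10^{-6}<\Delta\le\Delta^\star-\xi$, use Lemma 4(a). The loss is at least $(1-7\eta)(\Delta^\star-4\eta)>\Delta$.
- If $\Delta\le10^{-6}$, use Lemma 4(b) with $\delta=10^6\Delta$. The loss is at least $2(1-7\eta)\Delta>\Delta$.

In both cases $M\ge(k/\delta^2)^5$ and $I\le36\delta^2/k$. The budget $10^{-7}\eta Mk^2\ln M/\delta^2$ is at most $M^2$, so Proposition 1 covers it. This proves (a).

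For (b), use Lemma 4(c), where $I=1$. At budget $10^{-5}\eta Mk\ln M$, the loss is at least $(1-7\eta)(\frac14-2\eta)>\Delta$.

For (c), take one task and zero costs. Let $A=24/\xi$. A uniformly random workflow $g$ succeeds with probability $p=A/\kappa$, and all others always fail. By Chebyshev's inequality, $K$ copies of $g$ produce at least $Kp/2$ successes with probability at least $1-4/A$. Lemma 1(iii) then gives $\mathrm{OPT}\ge1-6/A=1-\xi/4$.

Since $h_\lambda(r/j)\le\kappa r/j$ for $j\le K$, a nonzero portfolio is worth at most $Am_g/|m|$. Couple the procedure with its run on the all-zero matrix. Averaged over $g$, the two runs differ with probability at most $pB/M$. The average value is therefore at most $AB/(\kappa M)+A/M$. This is at most $\xi/2$ when $B\le\xi\kappa M/(4A)$ and $\kappa$ is large. The loss then exceeds $1-\xi$, which proves (c).

Corollary 1 follows by applying Theorems 1 and 2 with fixed losses and letting $\xi\to0$. ∎
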